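# Two Slopes Suffice: Sharp Velocity Coverage for Identifying Nonlinear Scalar Dynamics from Video

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering physical parameters from video through a learned state coordinate depends on knowing when that coordinate is affine in the physical state. For scalar laws $z''+a(z)z'+b(z)=0$, existing theory guarantees this when every state is visited with three distinct velocities, and three is optimal for arbitrary continuous coefficients. We prove that two velocities suffice when the coefficients are rational functions, of any degree, of the state or of an exponential of the state. The restoring terms must be nonzero, and the velocity pair must avoid three explicit exceptional types, none of which can be omitted. For the linear, pendulum, Van der Pol, Helmholtz and Duffing families we obtain an exact local criterion: two velocities force affine alignment if and only if their ratio is not constant. One velocity never suffices. In particular, an arbitrarily short clip around one turning point of a damped oscillator identifies every affine invariant of its family. We also prove Hölder stability under approximate residuals and approximate state consistency.

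## 1 Introduction

A camera can serve as a measuring instrument if the parameters of a known dynamical law can be read from its frames. One approach learns a state coordinate and the parameters together, with a decoder (Jaques et al., 2020) or without one (Garcia et al., 2025). The learned coordinate may distort the physical one, so an exact fit need not give correct parameters.

Wang et al. (2026a) showed that, for linear time-invariant (LTI) laws, three distinct velocities at each state force the distortion to be affine. Wang et al. (2026b, Theorem 3.1) extended this *three-slope affine collapse* to all semilinear laws with continuous coefficients and derived parameter invariants from it. They also showed that two slopes fail when the fitted coefficients are arbitrary continuous functions, and noted that narrower families might need fewer than three.

The third slope is often missing. An overdamped linear oscillator visits no state more than twice, and neither does a pendulum filmed for one swing out and back. We therefore ask: *for the families that are fitted in practice, is a third velocity needed?*

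The existing argument counts the roots of a quadratic at one state, so it cannot answer this question. We use the fact that the velocity along a trajectory, as a function of the complexified state, branches at turning points. A second branch can act as an unobserved third slope. The difficulty is that the coordinate map may be singular at exactly those points. We determine when this happens by studying valuations of a differential field.

**Contributions.** ① We lower the coverage requirement from three slopes to two for polynomial, rational and trigonometric laws, outside three explicit exceptions (Theorem 3.1). ② For the standard oscillator families we determine exactly which velocity pairs suffice, with no genericity assumption (Theorem 3.3), and we show that two is optimal (Section 4). ③ We prove that two-slope identification is stable (Theorem 3.5). Appendix A discusses related work and the origin of the tools.

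## 2 Problem Setup and Identification Targets

We use the continuous-time model of Wang et al. (2026b).

**Declared dynamics.** Finitely many clips show trajectories of
$$z''+a_\theta(z)z'+b_\theta(z)=0. \tag{1}$$
The fitted law has the same form, with parameter $\eta$. Each law has real coefficients without poles on an open state interval.

**Definition 2.1 (Rational type).** A law with coefficients $a,b$ is of *rational type* if $b\not\equiv0$ and $a,b\in\mathbb C(g)$, where $g(u)=u$ or $g(u)=e^{\kappa u}$ for some $\kappa\in\mathbb C\setminus\{0\}$. If $a$ and $b$ are constant, we take $g(u)=u$. The law is *linear* if $a$ is constant and $b$ is affine.

The choice $\kappa=i$ gives trigonometric laws. The physical and fitted laws may have different degrees and different generators $g$.

**Velocity coverage.** A *pass* is a maximal open time interval of a clip on which $z'\ne0$. Along a pass, the velocity is an analytic function $v(u)$ of the state, and
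$$v\,\frac{dv}{du}+a_\theta v+b_\theta=0. \tag{2}$$
The pass is *algebraic* if $v$ is algebraic over $\mathbb C(g)$.

The clips have *two-slope coverage* on a nonempty open interval $U$ if, for every $u\in U$, two interior trajectory points with state $u$ and distinct velocities are given. These are the *covering points*. When both velocities are nonzero, the two passes through these points form a *covering pair* $(v_1,v_2)$. The passes may belong to the same clip.

**Shared state map.** A per-frame encoder produces latent paths $\hat z$. A report $(f,\eta)$ is *admissible on $U$* if:

- $\hat z=f(z)$ whenever $z\in U$, for a single $f\in C^2(U)$ with $f'\not\equiv0$;
- $f(U)$ lies in the domain of the fitted law, and $\hat z$ satisfies that law at the covering points.

By the chain rule, the fitted law at a covering point $(u,v)$ reads
$$f''(u)v^2+f'(u)\bigl(a_\eta(f(u))-a_\theta(u)\bigr)v+b_\eta(f(u))-f'(u)b_\theta(u)=0. \tag{3}$$

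**Identification target.** We say that *affine collapse* holds if every admissible report satisfies, on $U$ and for some $\lambda\neq0$ and $\tau$,
$$f(u)=\lambda u+\tau,\qquad a_\eta(\lambda u+\tau)=a_\theta(u),\qquad b_\eta(\lambda u+\tau)=\lambda b_\theta(u). \tag{4}$$
Every parameter functional preserved by (4) is then identified.

## 3 The two-slope core: alignment, families, and stability

### 3.1 Coordinate Alignment from Two Slopes

Call a covering pair *exceptional* in the following cases.

- **(E1)** $v_2\equiv-v_1$. This forces $a_\theta\equiv0$, and one pass is the time reversal of the other.
- **(E2)** Both passes are algebraic.
- **(E3)** The physical law is linear, and $v_1$ or $v_2$ is a constant multiple of $b_\theta$.

These conditions involve only the physical motion.

**Theorem 3.1 (Two-slope affine collapse).** *Let the physical and fitted laws be of rational type. If the clips have two-slope coverage on $U$ and no covering pair is exceptional, then every admissible report satisfies (4).*

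The proof, in Appendix B, assumes that $f$ is not affine. It first shows that both velocities are algebraic over the field generated by the two laws. It then finds a valuation at which one pass turns and the other does not. The map $f$ must be singular there, and the form of that singularity forces (E3).

**Corollary 3.2 (Scarcity of exceptions).** *Let the physical law be nonlinear and of rational type, with $a_\theta\not\equiv0$.*

1. *If it has no nonconstant first integral rational in $(g,v)$, all exceptional pairs lie on finitely many algebraic curves in the $(g,v)$-plane, determined by $\theta$.*
2. *No pair is exceptional if $a_\theta,b_\theta$ are polynomials with $\deg a_\theta\ge\deg b_\theta$ and $b_\theta/a_\theta$ nonconstant. The same holds for the damped pendulum.*

Thus, for Van der Pol or damped pendulum motion, any two slopes force affine collapse against every fitted law of rational type.

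### 3.2 Family-Specific Recovery

For the standard families, the exceptional cases can be settled completely. Consider four classes, with $\delta\in\mathbb R$:

- **(F1)** $z''+\delta z'+b(z)=0$, with $b$ a nonzero polynomial of degree at most one;
- **(F2)** the same equation, with $b$ a polynomial of fixed exact degree $n\ge2$;
- **(F3)** $z''+\delta z'+\omega^2\sin z=0$, with $\omega>0$;
- **(F4)** $z''+\mu(z^2-1)z'+z=0$, with $\mu\ne0$.

A covering pair is *proportional* if $v_1/v_2$ is constant.

**Theorem 3.3 (Exact two-slope criterion).** *Let both laws belong to the same class among (F1)–(F4).*

1. *Under two-slope coverage with no proportional covering pair, every admissible report satisfies (4).*
2. *A proportional pair is either a time-reversal pair of an undamped law, or a pair of eigendirections $v_i=\lambda_i(u-u_*)$ of a linear law. In both cases the pair admits a non-affine report, within the class, on some subinterval.*

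The proof is in Appendix C. Table 1 applies the theorem to the named semilinear families of Wang et al. (2026b). The invariants in its last column are theirs; the new statement is that two slopes identify them.

**Table 1.** Two-slope identification by family.

| Declared family | Only pairs that fail | Identified information |
|---|---|---|
| LTI, $b=\alpha z$, $\alpha\ne0$ | time reversal ($\delta=0$); two eigendirections | $\delta,\alpha$ |
| Free fall, $z''=g_0\ne0$ | time reversal | $g_0$, given a signed length anchor |
| Pendulum | time reversal ($\delta=0$) | $\delta,\omega$ |
| Van der Pol | none | $\mu$ |
| Helmholtz, $b=\alpha z+\beta z^2$, $\alpha\beta\ne0$ | time reversal ($\delta=0$) | $\delta,\alpha^2$ |
| Cubic Duffing, $b=\alpha z+\beta z^3$, $\beta\ne0$ | time reversal ($\delta=0$) | $\delta,\alpha,\operatorname{sign}\beta$ |
| Quintic Duffing, $b=\alpha z+\beta z^3+\gamma z^5$, $\beta\gamma\ne0$ | time reversal ($\delta=0$) | $\delta,\alpha,\operatorname{sign}\beta,\gamma/\beta^2$ |

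**Corollary 3.4 (One turning point).** *In the setting of Theorem 3.3, let $a_\theta\not\equiv0$. If a nonconstant clip, however short, has an interior time with $z'=0$, then the two adjacent passes force affine collapse on their common state range.*

*Proof.* At that time $z''\ne0$, since the clip is not an equilibrium. The adjacent passes therefore overlap, and $v_1/v_2\to-1$ at the turning point. A constant ratio would give (E1), and hence $a_\theta\equiv0$. ∎

**Example: overdamped motion.** One critically damped or overdamped LTI clip never has three-slope coverage, and Wang et al. (2026a, Theorems 4.5–4.6) use three trajectories in these regimes. By Corollary 3.4, one clip with a turning point identifies $(\delta,\alpha)$ within the family $\alpha\ne0$.

### 3.3 Approximate Residuals

Fix a family from Table 1, with its open parameter set $\Theta$. Fix two nonproportional passes $z_1,z_2$, a nondegenerate compact interval $K$ in both state ranges, and $u_0\in K$. Let $t_i(u)$ be the time at which pass $i$ reaches $u$.

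**Theorem 3.5 (Two-slope stability).** *For compact $\Theta_0\subset\Theta$ and $R,c_0>0$, there are $C,\varrho,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\eta\in\Theta_0$. Let $\hat z_i$ be $C^2$ paths on $t_i(K)$ such that:*

- *$|\hat z_i|,|\hat z_i'|\le R$ and $|\hat z_1'(t_1(u_0))|\ge c_0$;*
- *$|\hat z_i''+a_\eta(\hat z_i)\hat z_i'+b_\eta(\hat z_i)|\le\varepsilon$;*
- *$|\hat z_1(t_1(u))-\hat z_2(t_2(u))|\le\varepsilon$ for $u\in K$.*

*Then some $\eta^*\in\Theta$ satisfies the coefficient identities (4) with some $\lambda\neq0$ and $\tau$, and*
$$|\eta-\eta^*|+\max_i\|\hat z_i-\lambda z_i-\tau\|_\infty\le C\varepsilon^{\varrho}.$$

No exact state map is assumed. The proof is in Appendix D.

## 4 Sharpness of two-slope coverage

**Proposition 4.1 (One slope does not suffice).** *For any pass, any state $u_0$ on it with $b_\theta(u_0)\ne0$, and any fitted law of rational type, there is a non-affine $f$ near $u_0$ that satisfies (3) along the pass. If $a_\theta\equiv a_\eta\equiv0$, it also satisfies (3) along the reversed pass.*

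*Proof.* Take a local solution $y(t)$ of the fitted law and set $f=y\circ z^{-1}$. The initial velocity of $y$, and hence $f'(u_0)$, is free. By (3), $f''(u_0)=0$ for every choice of initial data only if $b_\eta\equiv0$, which is excluded. If both damping terms vanish, (3) is even in $v$. ∎

**Proposition 4.2 (No exception can be omitted).** *Each of (E1)–(E3) contains a pair that belongs to neither of the other two and admits a non-affine report of rational type.*

*Proof.* For (E1), apply Proposition 4.1 to $z''+1/z=0$ on $z>0$. Its passes satisfy $v^2=C-2\log u$ and are not algebraic.

For (E2), the law $z''+3z'+2z-2z^3=0$ has passes $v=-u\pm u^2$ on $(0,1)$. The map $f(u)=u^2$ sends both to solutions of $y''+5y'+6y-6y^2=0$.

For (E3), take $z''+z'+1=0$, the pass $v_2=-1$, and any other pass $v_1$. The quantity $u+v_1-\log|1+v_1|$ is constant, so $v_1$ is not algebraic. Put $y=f(u)=1/v_1(u)$. Then $f'=y^2(y+1)$ is nonconstant, and the two latent velocities are $y(y+1)$ and $-y^2(y+1)$. Both satisfy the analogue of (2) with
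$$a_\eta(y)=3y^2-y-1,\qquad b_\eta(y)=-y^2(y+1)(3y+1).\qquad∎$$

The second example also shows why (F2) fixes the degree. The condition $b\not\equiv0$ in (F1) is needed as well. The solution $z=e^{-2t}-2e^{-t}$ of $z''+3z'+2z=0$ turns at $t=0$, yet $y=\sqrt{1+z}$ solves $y''+y'=0$ on both passes.

## 5 Discussion and limitations

Three slopes are needed when the fitted coefficients can be built from the observed velocities, as arbitrary continuous coefficients can. Laws of rational type have this freedom only in exceptional cases. For the standard oscillators the optimal coverage is two slopes, and every invariant or calibration rule derived from (4) holds at that coverage.

**Limitations.** The results concern scalar semilinear laws. Outside (F1)–(F4), we do not decide which exceptional pairs admit a non-affine report. The constants and exponent in Theorem 3.5 are not explicit, and a third slope may still improve conditioning. We report no experiments and make no claim about optimization or statistical rates.

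## A Extended related work

**Identifiability from video.** The observation model, the residual (3) and the relations (4) come from Wang et al. (2026a,b). To our knowledge, their three-slope conditions were the weakest known to force affine collapse for an arbitrary $C^2$ state map, even for LTI laws.

**Equivalence of Liénard equations.** Symmetry analysis studies maps that carry all solutions of one equation to solutions of another (Tiwari et al., 2014). Here the map is known to carry only two solutions.

**Differential algebra.** Treating movable branch points as valuations is classical (Matsuda, 1980). The residue comparison at the end of Appendix B is in the manner of Rosenlicht (1974). Lemma B.3(ii) compares the area forms of the two phase planes; Freitag et al. (2022) use invariant area forms to study algebraic relations between solutions of Liénard equations. The pendulum calculation adapts the Puiseux-series approach to invariant curves (Demina, 2018).

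## B Proof of Theorem 3.1

### B.1 Reduction to a differential field

If $f''\equiv0$, then $f=\lambda u+\tau$ with $\lambda\ne0$. Equation (3) is then affine in $v$ and has two roots at each $u$, which gives (4). So assume $f''\not\equiv0$. We will find an exceptional covering pair.

Choose an open interval on which $f'f''\ne0$. The clips are analytic, so there are countably many passes and countably many states visited with zero velocity. By Baire's theorem, the states covered by some single pair $(v_1,v_2)$ are dense in a subinterval. By continuity, (3) holds for both passes throughout that subinterval. There $f\circ z$ solves an analytic ODE, so $f$ is analytic.

We work with complex meromorphic germs at a point of this subinterval. In Appendices B and C, primes denote $d/du$. Put
$$a=a_\theta,\quad b=b_\theta,\quad y=f,\quad A=a_\eta\circ f,\quad B=b_\eta\circ f,$$
$$p=f',\quad h=p'/p\neq0,\quad w_i=pv_i,\quad \dot x=x'/p=dx/dy.$$
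Then
$$v_iv_i'+av_i+b=0,\qquad w_i\dot w_i+Aw_i+B=0, \tag{5}$$
$$hv_i^2-(a-A)v_i+B/p-b=0. \tag{6}$$
Since $v_1\ne v_2$, Vieta's formulas give
$$a-A=h(v_1+v_2),\qquad B/p-b=hv_1v_2. \tag{7}$$

Let $k=\mathbb C(g)$ and $\tilde k=\mathbb C(\tilde g)$, where $\tilde g$ is the generator of the fitted law composed with $f$. Let
$$L=\mathbb C(g,\tilde g),\qquad M=L(p,v_1,v_2).$$
The field $k$ is closed under the prime, $\tilde k$ under the dot, and $M$ under both. Replacing $f$ by $f^{-1}$ exchanges the two laws and leaves $M$ unchanged. We call this *the symmetry*.

Assume from now on that (E1) fails. Then the elements
$$c=a-A,\qquad s=\frac1{v_1}+\frac1{v_2},\qquad q=\frac1{v_1v_2},\qquad G=v_1^2-v_2^2$$
are nonzero. From (5), $(1/v_i)'=a/v_i^2+b/v_i^3$, and
$$s'=as^2+bs^3-(2a+3bs)q,\qquad \frac{G'}{G}=-\frac{2a}{v_1+v_2}. \tag{8}$$

**Lemma B.1.** *$M$ is a finite extension of $L$.*

*Proof.* By (7), $h=cq/s$ and $B/p=b+c/s$. In particular, $p=Bs/(bs+c)\in L(s)$. Differentiating $B/p=b+c/s$ gives
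$$\dot B-h(b+c/s)=b'+c'/s-cs'/s^2 .$$
Substituting for $h$ and $s'$, we obtain
$$\frac{cq}{s^2}\,(4bs+2a+c)=c(bs+a)+\dot B-b'-\frac{c'}{s}. \tag{9}$$

Suppose that $s$ is transcendental over $L$, and expand elements of $L(s)$ at $s=\infty$. The derivative of any element of $L$ lies in $L+pL$ and is therefore $O(1)$. By (9), $q\in L(s)$ and $q=s^2/4+O(s)$. By (8), $s'=bs^3/4+O(s^2)$. Hence every nonzero $x\in L(s)$ of degree $d$ in $s$ satisfies
$$x'/x=\tfrac d4\,bs^2+O(s).$$
Take $x=(1/v_1-1/v_2)^2=s^2-4q$, which has $d\le1$. Directly from (5),
$$x'/x=2\bigl(as+b(s^2-q)\bigr)=\tfrac32\,bs^2+O(s).$$
This forces $d=6$, a contradiction.

So $s$ and $p$ are algebraic over $L$. The algebraic closure of $L$ in $M$ contains $L+pL$, and is therefore closed under differentiation. It contains $h$, hence $q=hs/c$, and hence $v_1$ and $v_2$. ∎

### B.2 Turning places

In this subsection and the next, assume also that (E2) fails. By Lemma B.1, $M$ has transcendence degree two over $\mathbb C$, and $g,\tilde g$ are algebraically independent. Thus $M$ is a function field in one variable over $k$, and also over $\tilde k$.

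A *turning place of $v_1$* is a discrete valuation $\nu$ of $M$, trivial on $k$, with $e:=\nu(v_1)>0$. It is *unpaired* if $\nu(v_2)=0$. At a turning place, every nonzero $x\in M$ satisfies
$$\frac{x'}{x}=-\frac{b}{v_1^2}\Bigl(\frac{\nu(x)}{e}+o(1)\Bigr), \tag{10}$$
where $o(1)$ denotes an element of positive valuation.

To see this, use $\nu$ to embed $M$ in the Puiseux series in $v_1$ over the algebraic closure of $k$. Termwise differentiation, with $v_1'=-b/v_1-a$, agrees with the prime on $k(v_1)$, and hence on its algebraic extension $M$. Leading terms give (10). In particular, differentiation lowers every nonzero valuation by exactly $2e$.

**Lemma B.2.** *After possibly exchanging $v_1$ and $v_2$, there is an unpaired turning place of $v_1$.*

*Proof.* Let $\nu$ be a turning place of $v_1$. If $\nu(v_2)<0$, then $\nu(v_2')<0$ by (10), contradicting $v_2'=-a-b/v_2$.

If $\nu(v_2)>0$, then $\nu(v_2'/v_2)$ equals $-2\nu(v_2)$ by (5) and $-2e$ by (10). So $\nu(v_2)=e$. Also $\nu(G)>0$, so (8) and (10) give $\nu(v_1+v_2)=2e$. Thus $\nu(s)=0$.

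Now suppose that neither velocity has an unpaired turning place. Any pole of $s$ is a turning place of $v_1$ or $v_2$, so $s$ has no pole and is algebraic over $k$. Since (E2) fails, $q$ is transcendental over $k$. The first equation in (8) then forces $2a+3bs=0$. Consequently,
$$(1/s)'=-(a+bs)=-a/3,\qquad (v_1+v_2)'=-2a-bs=-4a/3 .$$
So $v_1+v_2-4/s$ is constant, and $q=s/(v_1+v_2)$ is algebraic over $k$. This is a contradiction. ∎

Let $\partial$ be the derivation of $M$ that equals $d/du$ on $k$ and vanishes on $\tilde k$. Let $\tilde\partial$ equal $d/dy$ on $\tilde k$ and vanish on $k$. They commute, and $x'=\partial x+p\tilde\partial x$, because these identities hold on $L$. The kernel of $\partial$ is the algebraic closure $N$ of $\tilde k$ in $M$. The kernel of $\tilde\partial$ is that of $k$.

**Lemma B.3.** *At an unpaired turning place $\nu$ of $v_1$:*

*(i) $\nu(h)=\nu(B/w_1)=-2e$;*

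*(ii) $w_1\in N$;*

*(iii) $\nu(b/v_2-C)>0$ for some $C\in\mathbb C$.*

*Proof.* (i) Suppose that $\nu(p)=0$. Then $\nu(h)>-2e$ by (10), and $\nu(A),\nu(B)>-2e$ by (7).

Let $\mathfrak o=\{x\in\tilde k:\nu(x)\ge0\}$. This is either $\tilde k$ or the local ring of a point on the $\tilde g$-sphere. The dot acts on $\tilde k$ as $d/d\tilde g$ or as a constant multiple of $\tilde g\,d/d\tilde g$. Both are holomorphic vector fields on the sphere, so the dot preserves $\mathfrak o$.

If $\mathfrak o\neq\tilde k$, let $\pi$ be its uniformizer. Then $\nu(\pi)-2e=\nu(\pi')=\nu(p\dot\pi)\ge0$. So every element of $\tilde k\setminus\mathfrak o$ has valuation at most $-2e$. In either case, $A,B\in\mathfrak o$.

Let $\mathcal R$ be the ring generated by $k$, $\mathfrak o$, $p^{\pm1}$ and $v_2^{\pm1}$. Its elements have nonnegative valuation. It contains $h$ by (6) with $i=2$, so it is closed under differentiation. Every nonzero element of $\mathcal R$ therefore has valuation divisible by $2e$; otherwise repeated differentiation would produce a negative valuation. But
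$$v_1=\frac{B/p-b}{hv_2}$$
is a quotient of two such elements and has valuation $e$. This is a contradiction.

Hence $j:=\nu(p)/e\ne0$. Writing $\sim$ for equality up to a factor $1+o(1)$, equations (10) and (7) give
$$h\sim-\frac{jb}{v_1^2},\qquad m:=\frac B{w_1}=\frac b{v_1}+hv_2\sim-\frac{jbv_2}{v_1^2}. \tag{11}$$

(ii) Let $X=v_1\partial+w_1\tilde\partial$, so that $Xx=v_1x'$. By (5), $Xv_1=-av_1-b$ and $Xw_1=-Aw_1-B$. Apply $\tilde\partial$ to the first identity and $\partial$ to the second. With $T=\partial v_1+\tilde\partial w_1$, this gives
$$X(\tilde\partial v_1)=-(a+T)\,\tilde\partial v_1,\qquad X(\partial w_1)=-(A+T)\,\partial w_1 .$$
Since $\nu(v_1)>0$, $v_1$ is transcendental over $k$, so $\tilde\partial v_1\neq0$. The ratio $J=\partial w_1/\tilde\partial v_1$ satisfies $XJ=(a-A)J$. If $J\ne0$, then
$$J'/J=h(v_1+v_2)/v_1$$
has valuation $-3e$, which (10) forbids. So $\partial w_1=0$.

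(iii) By (ii), both $m$ and $Xm=w_1\dot m$ lie in $N$. By (10) and (11), $Xm/m\sim2b/v_1$. Therefore
$$\frac{(Xm)^2}{m^3}\sim-\frac4j\cdot\frac b{v_2}.$$
The field $N$ is a function field in one variable over $\mathbb C$, and $\nu$ is nontrivial on it because $\nu(m)<0$. Its residue field is therefore $\mathbb C$. So the left side has a constant residue, and so does $b/v_2$. ∎

### B.3 Completion of the proof

Fix an unpaired turning place $\nu$ of $v_1$. We show that (E3) holds.

**Step 1: $w_2\in N$.** Otherwise $w_2$ has a zero $\tilde\nu$ among the places of $M$ over $\tilde k$. This valuation is trivial on $N$, so $\tilde\nu(w_1)=0$. Under the symmetry, $\tilde\nu$ is an unpaired turning place of $w_2$. Lemma B.3(iii) gives $\tilde\nu(B/w_1-C)>0$ for a constant $C$. Since $B/w_1-C\in N$, it must be zero. This contradicts $\nu(B/w_1)=-2e$.

**Step 2: the physical law is linear.** Let $\chi=-\partial p/p$. Since $v_i=w_i/p$ with $w_i\in N$, we have $\partial v_i=\chi v_i$. From $x'=\partial x+p\tilde\partial x$ we also get
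$$\partial(x')=(\partial x)'-\chi\,(x'-\partial x).$$
Apply $\partial$ to $v_i'=-a-b/v_i$, and put $\psi=\chi'+\chi^2$. The result is
$$\psi v_i^2+a'v_i+b'-b\chi=0\qquad(i=1,2).$$
Hence $\psi(v_1+v_2)=-a'$ and $\psi v_1v_2=b'-b\chi$.

Suppose that $a'\ne0$. Then $\nu(\psi)=0$ and $\nu(\chi-b'/b)=e$. So $\nu(\chi)\ge0$, and $\nu(\chi')=-e$ by (10). This contradicts $\chi'=\psi-\chi^2$. Therefore $a'=0$, $\psi=0$, $\chi=b'/b$, and $b''=\psi b=0$.

**Step 3: $v_2/b$ is constant.** Put $\ell_i=v_i/b$, $\alpha=b'$ and $Q(\ell)=\alpha\ell^2+a\ell+1$. By Step 2, $\partial\ell_i=0$, so $\ell_i\in N$. By (5),
$$\ell_i\ell_i'=-Q(\ell_i)/b. \tag{12}$$
The function $\ell_1$ is transcendental over $k$. Suppose that $\ell_2$ is nonconstant. Then $\ell_1$ and $\ell_2$ pull back $\Omega=\ell\,d\ell/Q(\ell)$ to the same differential on the compact Riemann surface of $N$. There are three cases.

*$Q$ is constant.* Then $(v_1^2)'=-2b$ is constant and $k=\mathbb C(u)$. So $v_1$ is algebraic over $k$, a contradiction.

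*$Q$ has exactly one distinct root $\zeta$.* Since $\zeta\ne0$,
$$\Omega=\rho_1\,d\log(\ell-\zeta)+\rho_2\,d\bigl((\ell-\zeta)^{\pm1}\bigr),\qquad\rho_1\rho_2\ne0 .$$
Comparing residues shows that $(\ell_1-\zeta)/(\ell_2-\zeta)$ has no zero or pole, so it is constant. Comparing the exact parts shows that the constant is $1$. Then $v_1=v_2$, a contradiction.

*$Q$ has distinct roots $\zeta_1,\zeta_2$.* Here
$$\alpha\Omega=\rho_1\,d\log(\ell-\zeta_1)+\rho_2\,d\log(\ell-\zeta_2),\qquad \rho_1+\rho_2=1 .$$
By (12), $b(\ell_1-\zeta_1)^{\rho_1}(\ell_1-\zeta_2)^{\rho_2}$ is constant. If $\rho_1$ were rational, $\ell_1$ would be algebraic over $k$. So $\rho_1,\rho_2$ are linearly independent over $\mathbb Q$. Residues now show that both ratios $(\ell_1-\zeta_i)/(\ell_2-\zeta_i)$ are constant. Thus $\ell_1$ is the image of $\ell_2$ under an affine map with two fixed points. Again $v_1=v_2$, a contradiction.

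So $\ell_2$ is constant, which is (E3). This proves Theorem 3.1. ∎

## C Proofs for the family-specific conclusions

### C.1 Proof of Corollary 3.2

Only (E2) can occur. An algebraic pass lies on an invariant algebraic curve of the rational vector field that (1) defines in the $(g,v)$-plane.

Part 1 follows, after clearing denominators, from the Darboux–Jouanolou theorem (Jouanolou, 1979). It states that a planar polynomial vector field without a rational first integral has finitely many irreducible invariant algebraic curves.

The polynomial case of part 2 follows from the theorem of Odani (1995). It states that if $a,b$ are nonzero polynomials with $\deg a\ge\deg b$ and $b/a$ nonconstant, then the vector field $(v,-a(u)v-b(u))$ has no algebraic solution curve.

For the pendulum with $\delta\ne0$, let $g=e^{iu}$ and suppose that $v$ is algebraic over $\mathbb C(g)$. Expand $v$ in decreasing rational powers of $g$. We have $(g^j)'=ijg^j$ and
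$$(v^2/2)'+\delta v+\frac{\omega^2}{2i}(g-g^{-1})=0 .$$
A derivative has no constant term, so $v$ has none. The leading terms force $v=Cg^{1/2}+x$, with $C\neq0$ and $x$ of degree below $1/2$. What remains is
$$(Cg^{1/2}x+x^2/2)'+\delta v=O(g^{-1}).$$
The derivative must have degree exactly $1/2$, so $x$ has degree $0$. Then $v$ has a nonzero constant term, a contradiction. ∎

### C.2 Proof of Theorem 3.3, part 1

Class (F4) follows from Theorem 3.1 and Corollary 3.2. In the other classes, $a=\delta$ and $A=\tilde\delta$ are constants.

Suppose that $f$ is not affine. Appendix B.1 gives a covering pair, and its ratio $r=v_1/v_2=w_1/w_2$ is nonconstant by hypothesis. So (E1) fails, and
$$h=\frac{c}{v_1+v_2},\qquad c=\delta-\tilde\delta\ne0. \tag{13}$$

**Step 1: reduction to a compact curve.** At an unpaired turning place, (13) gives $\nu(h)=0$, contradicting Lemma B.3(i). By Lemma B.2, both $v_i$ are therefore algebraic over $k$. By the symmetry, both $w_i$ are algebraic over $\tilde k$.

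The nonconstant element $r$ is algebraic over both fields, so $M$ has transcendence degree one. It is the function field of a compact Riemann surface $\Gamma$, on which $dy=p\,du$.

Call $P\in\Gamma$ *finite* if $du$ is holomorphic at $P$. Then $u$ is locally a holomorphic function, and $b$ is finite. The $v_i$ are finite too: at a pole of $v_i$, the derivative $v_i'$ would have a pole while $-\delta-b/v_i$ would not.

**Step 2: the passes turn together.** We claim that no finite $P$ has $b(P)\ne0$ and $v_1(P)=0\ne v_2(P)$, and likewise with the indices exchanged.

At such a point, $h$ is finite and nonzero by (13). So $dp/p$ is holomorphic, $p$ is finite and nonzero, and $y$ is locally holomorphic. By (5) and (6),
$$y'=p,\qquad p'=\frac{p\,(cv_2+b)-b_\eta(y)}{v_2^2},\qquad v_2'=-\delta-\frac b{v_2}.$$
This system is holomorphic near its values at $P$. By uniqueness of solutions, applied in a local parameter at $P$, the functions $y,p,v_2$ are holomorphic functions of $u$. So is $v_1=c/h-v_2$. Then (5) gives $b(P)=0$, a contradiction.

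**Step 3: undamped laws and the pendulum.** If $\delta=0$, then $v_1^2$ and $v_2^2$ are primitives of $-2b$ that differ by a nonzero constant. By Step 2, neither has a simple complex zero.

For polynomial $b$, each primitive then accounts for at least $(\deg b+1)/2$ zeros of $b$, counted with multiplicity. The two zero sets are disjoint, which is impossible.

For the pendulum, $v_i^2=2\omega^2(\cos u+C_i)$, with $C_i>-1$ because the passes are real. Some $C_i$ differs from $1$, and the corresponding zeros are simple.

So $\delta\ne0$, and $\tilde\delta\neq0$ by the symmetry. The damped pendulum has no algebraic pass (Appendix C.1), so Step 1 settles (F3). From now on, $b$ is a polynomial.

**Step 4: a function shared by the two laws.** By (7),
$$H:=\delta+b\Bigl(\frac1{v_1}+\frac1{v_2}\Bigr)=\tilde\delta+B\Bigl(\frac1{w_1}+\frac1{w_2}\Bigr).$$
We evaluate $H$ at points where $r=-1$. Write $\sim$ when a ratio tends to $1$, and $\asymp$ when it has a finite nonzero limit. Let $x=u-u(P)$ at a finite point $P$, and $x=u$ at an infinite point.

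Suppose that $r(P)=-1$, $b\asymp x^j$ with $j\geq0$, and $v_1^2\sim-2bx/(j+1)$. Integrate $G'=-2\delta(v_1-v_2)$, using $G(P)=0$ if $P$ is finite. This gives $v_1+v_2\sim-4\delta x/(j+3)$. Since $v_1v_2\sim2bx/(j+1)$,
$$H(P)=\delta\,\frac{1-j}{j+3}. \tag{14}$$
We use three kinds of point.

(a) *$P$ is finite, $r(P)=-1$ and $v_1(P)\ne0$.* Directly from the definition, $H(P)=\delta$.

(b) *$P$ is finite and $v_1(P)=v_2(P)=0$.* Here $dG/G$ has a simple pole, so $v_1+v_2\asymp x$ by (8). If $b(P)\ne0$, then $v_i^2\sim-2bx$. Hence $r(P)=-1$, and (14) gives $H(P)=\delta/3$.

Conversely, suppose that $r(P)=-1$. Then $v_1/x\to\infty$, so $b/x=-(v_1/x)(v_1'+\delta)\to\infty$. Hence $b(P)\ne0$.

(c) *$P$ is infinite and $n=\deg b\ge2$.* In (5), the term $b$ can cancel only if $v_i/u\to\infty$. Then $v_iv_i'\sim-b$, so $v_i^2\sim-2bu/(n+1)$ and $r(P)=\pm1$.

If $r(P)=1$, then $du/(v_1+v_2)$ is holomorphic at $P$, so $G$ is finite and nonzero there by (8). If $r(P)=-1$, then (14) gives
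$$H(P)=-\delta/\sigma,\qquad \sigma=\frac{n+3}{n-1}>1 .$$

**Step 5: class (F1).** Put $m_i=b/v_i$ and $\alpha=b'$. By (5),
$$dm_i=m_i(m_i^2+\delta m_i+\alpha)\,\frac{du}b .$$
So $du/b$ is holomorphic at every pole of $m_i$. Since $\deg b\le1$, such a point is finite and has $b\ne0$. There $v_i=0$, so both velocities vanish by Step 2, and $H=\delta/3$ by (b).

Thus $H=\delta+m_1+m_2$ has no pole and is constant. Since $r=m_2/m_1$ is nonconstant, some $m_i$ has a pole, and $H\equiv\delta/3$. By the symmetry, $H\equiv\tilde\delta/3$. This contradicts $c\ne0$.

**Step 6: class (F2).** The function $G$ is nonconstant by (8), so it has a pole. That point is infinite, and by (c) it has $r=-1$ and $H=-\delta/\sigma$. Applying Step 4 to the fitted law at the same point gives
$$H\in\{\tilde\delta,\ \tilde\delta/3,\ -\tilde\delta/\sigma\}.$$
Since $\tilde\delta\ne\delta$, we get $\tilde\delta/\delta\in\{-1/\sigma,-3/\sigma\}$. By the symmetry, $\delta/\tilde\delta$ lies in the same set. Hence $\sigma^2\in\{1,3,9\}$. As $\sigma$ is rational and exceeds $1$, we have $\sigma=3$, $n=3$ and $\tilde\delta=-\delta$.

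Let $\tilde G=w_1^2-w_2^2$. By (8) and its symmetric version, $d\tilde G/\tilde G=-dG/G$. So $G\tilde G$ is a nonzero constant.

Choose a point with $r=1$. Neither $G$ nor $\tilde G$ has a pole there, so $G\ne0$. Since $G=v_2^2(r^2-1)$, the function $v_2$ has a pole, and the point is infinite. There $v_1+v_2\sim Cu^2$ with $C\ne0$. Integrating (13) gives
$$p=p_0\Bigl(1-\frac{c}{Cu}+o(u^{-1})\Bigr),\qquad p_0\ne0 .$$
Thus $dy=p\,du$ has a nonzero residue. This is impossible, because $y$ is meromorphic on $\Gamma$. ∎

### C.3 Proof of Theorem 3.3, part 2

Let $v_2=\rho v_1$, with $\rho\ne0,1$. Subtracting the two instances of (2) gives $(1+\rho)v_1'=-a$.

If $\rho=-1$, then $a\equiv0$, and Proposition 4.1 applies with any undamped fitted law in the class.

Otherwise $v_1$ is a polynomial of degree at most $\deg a+1$, and $b=\rho v_1v_1'$. In (F4) this would give $\deg b=5$, which is false. In the other classes $v_1$ is affine, and it is nonconstant because $b\not\equiv0$. So $v_i=\lambda_i(u-u_*)$ and $b=\alpha(u-u_*)$. The map $f(u)=(u-u_*)^2$ sends both passes to solutions of $d^2y/dt^2+2\delta\,dy/dt+4\alpha y=0$. ∎

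## D Proof of Theorem 3.5

Primes again denote time derivatives. A point $\pi\in\Theta\times\mathbb R^4$ specifies a fitted law and initial data for two solutions $y_1,y_2$ at the times $t_i(u_0)$. Let $\mathcal P$ be the open set on which each $y_i$ exists throughout $t_i(K)$ and $y_1'(t_1(u_0))\ne0$. The function
$$\Phi(\pi)=\int_K\bigl(y_1(t_1(u))-y_2(t_2(u))\bigr)^2\,du$$
is real analytic on $\mathcal P$. Its zero set $Z$ contains the physical data.

At any point of $Z$, the map $f=y_1\circ t_1=y_2\circ t_2$ is nonconstant and satisfies (3) on both passes. The proof of Theorem 3.3 uses only these properties, so (4) holds on $K$.

Let $\mathcal K\subset\mathcal P$ be defined by $\eta\in\Theta_0$, $|y_1'(t_1(u_0))|\ge c_0$, and $|y_i|,|y_i'|\le R+1$ on $t_i(K)$. This set is compact, by continuous dependence and the continuation of bounded solutions.

Let $\pi$ consist of $\eta$ and the initial data of the paths $\hat z_i$. For small $\varepsilon_0$, Grönwall's inequality gives $\pi\in\mathcal K$ and $\|y_i-\hat z_i\|_\infty\le C_1\varepsilon$. Hence $\Phi(\pi)\le C_2\varepsilon^2$.

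The inequality of Łojasiewicz (1959) states that a real analytic function $\Phi$ on an open set, with nonempty zero set $Z$, satisfies $\operatorname{dist}(\cdot,Z)^d\le C_3|\Phi|$ on each compact subset, for some $d,C_3>0$. So some $\pi^*\in Z$ has $|\pi-\pi^*|\le C_4\varepsilon^{2/d}$.

For small $\varepsilon_0$, the segment from $\pi$ to $\pi^*$ lies in a fixed compact neighborhood of $\mathcal K$ in $\mathcal P$. On that neighborhood the solutions have uniformly bounded derivatives with respect to $\pi$. The solutions at $\pi^*$ are $\lambda z_i+\tau$, which proves the bound with $\varrho=\min\{1,2/d\}$. ∎
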